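# Sparsity of the Dantzig Selector by Counting Pivots

Claude

*Autonomous unpublished manuscript*

## Abstract

Pang, Vanderbei, Liu and Zhao (2017) explain the speed of the parametric simplex method (PSM) through a theorem on the primal and dual sparsity of the Dantzig selector. Their proof imports a restricted eigenvalue bound, statistical rates of convergence, and a model selection theorem. We give a short proof that needs none of these. (1) Dual sparsity follows by induction over the pivots, under the stated assumptions and with a smaller bound. (2) Primal sparsity follows from one orthogonal projection. (3) The primal claim needs a qualification, and we determine it exactly. As a deterministic statement, it is true when the irrepresentability margin $\zeta$ is at least $2/5$, and false for every smaller $\zeta$. Under Gaussian noise, it holds with high probability for every $\zeta>0$, provided that the generic constant in the regularization factor is chosen according to $\zeta$.

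## 1 Introduction

Given a design matrix $X\in\mathbb R^{n\times d}$ and a response $y\in\mathbb R^n$, the Dantzig selector (Candès and Tao, 2007) solves

$$
\min_\theta\ \|\theta\|_1\quad\text{s.t.}\quad\|\nabla\mathcal L(\theta)\|_\infty\le\lambda,\qquad\text{where }\ \mathcal L(\theta)=\frac1{2n}\|y-X\theta\|_2^2. \tag{1.1}
$$

This is a linear program, and PSM follows its solution as the regularization factor $\lambda$ decreases. A pivot is cheap when the current primal and dual solutions are sparse. The main result of Pang et al. (2017), their Theorem 3.5, makes two claims when the true coefficient vector is $s^*$-sparse and $\lambda$ dominates the noise:

- If the sparse eigenvalues of order $s^*+\widetilde s$ are well conditioned, then the dual solution has at most $s^*+\widetilde s$ nonzero entries.
- If an irrepresentable condition also holds, with margin $\zeta>0$, then the primal solution has at most $s^*$ nonzero entries.

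The obstacle is that sparse eigenvalues only control sparse vectors, and the estimation error is not known to be sparse. The existing proof, which is the only one we know, therefore begins by extending the eigenvalue bound to a cone of dense vectors (Bühlmann and van de Geer, 2011). It then invokes the error rates of Candès and Tao (2007) and counts the large entries of the gradient. For the primal claim it appeals to Gai et al. (2013). The extension to the cone can be proved by sorting the error into blocks (Candès and Tao, 2007; Bickel et al., 2009), or by Maurey's random sparsification (Oliveira, 2013; Lecué and Mendelson, 2014).

We remove this step altogether. A basic solution has no more nonzero coefficients than tight constraints. If it has at most $\widetilde s$ nonzero coefficients, the sparse eigenvalues apply to it directly, and they show that *fewer* than $\widetilde s$ constraints are tight. A pivot adds at most one coefficient to the basis, so the count can never pass $\widetilde s$. For the primal claim, we project the fitted vector onto the span of the relevant columns. This preserves feasibility, and it lowers the $\ell_1$ norm unless the solution already has no irrelevant coordinate.

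Several earlier ideas enter the proof. The closest is that of Zhang and Huang (2008), who propagate sparsity along the Lasso path. Xiao and Zhang (2012) do the same for proximal gradient iterates. For the Lasso, each nonzero coefficient makes its own gradient constraint tight. This fails for the Dantzig selector, and we substitute a count of basic variables. The matching of primal and dual support sizes is familiar from Dantzig selector homotopy (Asif and Romberg, 2010). The individual estimates in Lemma A.1 are standard; see Bickel et al. (2009) and Pang et al. (2017). The projection adapts the exact recovery argument of Tropp (2004) for basis pursuit, and the accompanying noise condition is the one used for the Lasso by Wainwright (2009).

**Notations:** We write $\|a\|_0$ for the number of nonzero entries of a vector $a$. For an index set $\mathcal S$, we write $\overline{\mathcal S}$ for its complement, $a_{\mathcal S}$ for the subvector, and $X_{\mathcal S}$ for the column submatrix. For a matrix, $\|M\|_\infty=\max_j\sum_k|M_{jk}|$.

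## 2 Background

**Dantzig Selector:** Let $y=X\theta^*+\epsilon$, where $\theta^*$ has support $\mathcal S$ and $|\mathcal S|\le s^*$. Put $G=X^\top X/n$ and $w=X^\top\epsilon/n$, so that

$$
\nabla\mathcal L(\theta)=G(\theta-\theta^*)-w. \tag{2.1}
$$

Dropping the factor $1/n$ from $\mathcal L$ only rescales $\lambda$, $w$ and the dual variables, and changes no support. We denote the set of *tight* coordinates by

$$
\mathcal T_\lambda(\theta)=\{j:\ |\nabla_j\mathcal L(\theta)|=\lambda\}.
$$

**Linear Program:** Write $\theta=\theta^+-\theta^-$ and introduce slack vectors $u^+,u^-\in\mathbb R^d$. Then (1.1) becomes

$$
\min\ \mathbf 1^\top(\theta^++\theta^-)\quad\text{s.t.}\quad\pm\nabla\mathcal L(\theta^+-\theta^-)+u^\pm=\lambda\mathbf 1,\qquad\theta^\pm,u^\pm\ge\mathbf 0. \tag{2.2}
$$

It has $2d$ equations, $2d$ *coefficient variables* $\theta_j^\pm$, and $2d$ *slacks* $u_j^\pm$. Since $u_j^++u_j^-=2\lambda>0$, at most one slack vanishes for each $j$. So a feasible point has exactly $|\mathcal T_\lambda(\theta)|$ vanishing slacks.

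**Dual Variables:** Let $\widehat\mu,\widehat\gamma\in\mathbb R^d$ be optimal multipliers for the constraints $\nabla\mathcal L\le\lambda\mathbf 1$ and $-\nabla\mathcal L\le\lambda\mathbf 1$. Complementary slackness holds between any dual optimum and any primal optimum $\widehat\theta$. Hence

$$
\|\widehat\mu\|_0+\|\widehat\gamma\|_0\le|\mathcal T_\lambda(\widehat\theta)|. \tag{2.3}
$$

## 3 Sparsity Along the Simplex Path

We recall the few facts about the simplex method that we need, and then state the theorem.

**Preliminaries:** A basis $\mathcal B$ of (2.2) is a set of $2d$ variables with linearly independent columns. Its basic solution sets all other variables to zero. Let $k(\mathcal B)$ be the number of coefficient variables in $\mathcal B$. Then $\mathcal B$ contains $2d-k(\mathcal B)$ slacks, and the other $k(\mathcal B)$ slacks vanish. Whenever the basic solution is feasible, we therefore have

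$$
\|\theta\|_0\le k(\mathcal B)\le|\mathcal T_\lambda(\theta)|. \tag{3.1}
$$

This holds for degenerate bases as well.

**Parametric Simplex Method:** PSM starts from the basis of all slacks, which gives $\theta=\mathbf 0$ and is optimal for large $\lambda$. It lowers $\lambda$ until a basic variable is about to become negative. That variable leaves the basis, and the dual ratio test selects an entering variable that preserves dual feasibility. The leaving variable is zero at this $\lambda$, so the primal solution does not move, and the new basis is again optimal.

Thus a run of PSM down to $\lambda_N$ is a list of bases $\mathcal B_0,\dots,\mathcal B_N$ with the following properties:

- $k(\mathcal B_0)=0$, and consecutive bases differ by one exchange.
- Each basis is optimal for some $\lambda\ge\lambda_N$, and each $\lambda\ge\lambda_N$ has an optimal basis in the list.

**Theory:** We use Assumptions 3.2 and 3.4 of Pang et al. (2017). The first says that the regularization factor dominates the noise.

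**Assumption 3.1.** PSM solves (1.1) down to a value $\lambda_N>0$ with $\lambda_N\ge4\|w\|_\infty$.

Pang et al. write this value as $\lambda_N=C\sigma\sqrt{\log d/n}$ for a generic constant $C$. That form matters only in part (iii) below. The second assumption concerns the design.

**Definition 3.2.** For an integer $s\ge1$, the sparse eigenvalues $\rho_+(s)$ and $\rho_-(s)$ are the maximum and minimum of $v^\top Gv$ over vectors with $\|v\|_2=1$ and $\|v\|_0\le s$.

**Assumption 3.3.** There is an integer $\widetilde s$ such that $\rho_\pm=\rho_\pm(s^*+\widetilde s)$ satisfy

$$
\rho_->0\qquad\text{and}\qquad\widetilde s\ge100\kappa s^*,\quad\text{where }\kappa=\rho_+/\rho_-.
$$

We take $\theta^*\ne\mathbf 0$, since otherwise the solution is $\mathbf 0$, no constraint is tight, and there is nothing to prove. As $\rho_->0$, the matrix $X_{\mathcal S}$ has full column rank. Let $P$ be the orthogonal projection onto its range, and put

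$$
M=X_{\overline{\mathcal S}}^\top X_{\mathcal S}(X_{\mathcal S}^\top X_{\mathcal S})^{-1},\qquad
\xi=\frac1nX_{\overline{\mathcal S}}^\top(I-P)\epsilon=w_{\overline{\mathcal S}}-Mw_{\mathcal S}.
$$

**Theorem 3.4** (Primal and Dual Sparsity). Suppose that Assumption 3.3 holds.

**(i)** Under Assumption 3.1, for every $\lambda\ge\lambda_N$, every optimal dual solution satisfies

$$
\|\widehat\mu\|_0+\|\widehat\gamma\|_0\le\tfrac{100}{9}\kappa s^*<s^*+\widetilde s.
$$

The primal solution computed by PSM also has at most $\frac{100}9\kappa s^*$ nonzero entries.

**(ii)** Under Assumption 3.1, let $\|M\|_\infty\le1-\zeta$ with $\zeta>0$. Suppose that $\zeta\ge2/5$, or more generally that

$$
\|\xi\|_\infty\le\zeta\lambda_N. \tag{3.2}
$$

Then for every $\lambda\ge\lambda_N$, every solution $\widehat\theta$ of (1.1) is supported in $\mathcal S$. In particular, $\|\widehat\theta\|_0\le s^*$.

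**(iii)** Let $\zeta>0$ be arbitrary, let $\epsilon\sim N(0,\sigma^2I_n)$, and let $\lambda_N=C\sigma\sqrt{\log d/n}$ with $C\ge2\sqrt{\rho_+(1)}\max\{4,1/\zeta\}$. Then with probability at least $1-4/d$, both $\lambda_N\ge4\|w\|_\infty$ and (3.2) hold.

Appendix A proves (i), and Appendix B proves (ii) and (iii). Part (i) strengthens the dual claim of Pang et al. Parts (ii) and (iii) give their primal claim for every $\zeta>0$ in their Gaussian model, with high probability, when the generic constant $C$ may depend on $\zeta$.

Read literally, their primal claim asserts more: that the conclusion of (ii) holds for every $\zeta>0$ without (3.2). We do not prove this, because it is false.

## 4 A Counterexample

The following example shows that the threshold $2/5$ is exact.

**Proposition 4.1.** Let $0<\zeta<2/5$. There are $X$ and $\theta^*$ with $s^*=1$ that satisfy Assumption 3.3 and $\|M\|_\infty=1-\zeta$, for which the following event has positive probability under Gaussian noise: $\lambda_N\ge4\|w\|_\infty$, yet the unique solution of (1.1) at $\lambda_N$ has two nonzero entries. The value $\lambda_N>0$ may be prescribed arbitrarily.

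*Proof.* Write $\lambda=\lambda_N$ and $r=1-\zeta$. Take $n=d$ and

$$
G=\begin{pmatrix}1&r&\\ r&1&\\ &&I_{d-2}\end{pmatrix},\qquad X=\sqrt n\,G^{1/2},\qquad\theta^*=(2\lambda/\zeta,0,\dots,0)^\top.
$$

Then $\|M\|_\infty=r$. Assumption 3.3 holds with $\kappa=(2-\zeta)/\zeta$, $\widetilde s=\lceil100\kappa\rceil$ and any $d>\widetilde s$. Consider the event

$$
\|w\|_\infty<\lambda/4,\qquad w_2-rw_1>\zeta\lambda.
$$

This set of vectors $w$ is open, and it is nonempty because $(1+r)/4>\zeta$. Since $X$ is invertible, it has positive probability.

Define $\Delta$, supported in $\{1,2\}$, by $(G\Delta)_j=w_j-\lambda$ for $j=1,2$. Solving gives

$$
|\Delta_1|\le\frac{5\lambda}{4\zeta},\qquad\Delta_2=\frac{w_2-rw_1-\zeta\lambda}{1-r^2}>0.
$$

So $\widehat\theta=\theta^*+\Delta$ has exactly two nonzero entries, both positive. It is feasible, since its gradient is $(-\lambda,-\lambda,-w_3,\dots,-w_d)^\top$. For any feasible $\theta$,

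$$
(1+r)(\theta_1+\theta_2-\widehat\theta_1-\widehat\theta_2)=\nabla_1\mathcal L(\theta)+\nabla_2\mathcal L(\theta)+2\lambda\ge0.
$$

Hence $\|\theta\|_1\ge\theta_1+\theta_2\ge\|\widehat\theta\|_1$. Equality forces $\theta_j=0$ for $j>2$ and $\nabla_1\mathcal L(\theta)=\nabla_2\mathcal L(\theta)=-\lambda$, that is, $\theta=\widehat\theta$. $\square$

For instance, take $\zeta=1/5$, $\lambda=1$ and $w=(-\frac14,\frac14,0,\dots,0)^\top$. Then $\theta^*=(10,0,\dots,0)^\top$, while $\widehat\theta=(\frac{295}{36},\frac{25}{36},0,\dots,0)^\top$.

## A Proof of Theorem 3.4(i)

We first count the tight constraints at a point that is already known to be sparse.

**Lemma A.1.** Let $\lambda\ge\lambda_N$, and let $\theta$ be feasible for (1.1), with $\|\theta\|_1\le\|\theta^*\|_1$ and $\|\theta\|_0\le\widetilde s$. Then $|\mathcal T_\lambda(\theta)|\le\frac{100}9\kappa s^*$.

*Proof.* Put $\Delta=\theta-\theta^*$ and $q=\Delta^\top G\Delta$. By (2.1) and $\|w\|_\infty\le\lambda/4$, we have $|(G\Delta)_j|\le5\lambda/4$ for all $j$, and $|(G\Delta)_j|\ge3\lambda/4$ for tight $j$. From $\|\theta\|_1\le\|\theta^*\|_1$ we get

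$$
\|\Delta_{\overline{\mathcal S}}\|_1\le\|\theta^*_{\mathcal S}\|_1-\|\theta_{\mathcal S}\|_1\le\|\Delta_{\mathcal S}\|_1.
$$

Since $\|\Delta\|_0\le s^*+\widetilde s$, we also have $\rho_-\|\Delta\|_2^2\le q$. Therefore

$$
q\le\frac{5\lambda}4\|\Delta\|_1\le\frac{5\lambda}2\|\Delta_{\mathcal S}\|_1\le\frac{5\lambda}2\sqrt{\frac{s^*q}{\rho_-}},\qquad\text{so}\qquad q\le\frac{25\lambda^2s^*}{4\rho_-}.
$$

Choose $m=\min\{|\mathcal T_\lambda(\theta)|,\widetilde s\}$ tight coordinates. Let $v_j=\operatorname{sign}((G\Delta)_j)$ on these coordinates, and $v_j=0$ elsewhere. By the Cauchy–Schwarz inequality,

$$
\frac{3\lambda}4m\le v^\top G\Delta\le\sqrt{(v^\top Gv)\,q}\le\sqrt{\rho_+mq},\qquad\text{so}\qquad m\le\frac{16\rho_+q}{9\lambda^2}\le\frac{100}9\kappa s^*.
$$

The right side is less than $\widetilde s$, so $m=|\mathcal T_\lambda(\theta)|$. $\square$

We now show by induction that $k(\mathcal B_K)\le\widetilde s$ for all $K$. We have $k(\mathcal B_0)=0$. Suppose that $k(\mathcal B_K)\le\widetilde s$, and let $\theta$ be the basic solution at any $\lambda\ge\lambda_N$ for which $\mathcal B_K$ is optimal. Since $\theta^*$ is feasible, $\|\theta\|_1\le\|\theta^*\|_1$. Then (3.1) and Lemma A.1 give

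$$
\|\theta\|_0\le k(\mathcal B_K)\le|\mathcal T_\lambda(\theta)|\le\tfrac{100}9\kappa s^*<\widetilde s. \tag{A.1}
$$

A pivot brings in one variable, so $k(\mathcal B_{K+1})\le k(\mathcal B_K)+1\le\widetilde s$. This completes the induction.

Thus (A.1) holds along the whole path. It gives the primal bound directly, and the dual bound through (2.3). $\square$

**Remark A.2.** The dual bound does not depend on the hypothesis that PSM reaches $\lambda_N$. Fix $\lambda\ge\lambda_N$, and delete from (2.2) the coefficient variables outside $\mathcal S$. The remaining program is bounded and has $\theta^*$ as a feasible point. So it has an optimal basis, with objective at most $\|\theta^*\|_1$ and with $k\le2s^*\le\widetilde s$. Restore the deleted variables, and run the primal simplex method from this basis with the smallest-index rule. This reaches an optimal basis after finitely many pivots (Bland, 1977), stays feasible, and never increases the objective. The same induction applies to these bases.

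## B Proof of Theorem 3.4(ii) and (iii)

**Part (ii):** If $\zeta\ge2/5$, then (3.2) is automatic, because

$$
\|\xi\|_\infty\le(2-\zeta)\|w\|_\infty\le(2-\zeta)\lambda_N/4\le\zeta\lambda_N.
$$

Now assume (3.2). Let $\widehat\theta$ solve (1.1) at $\lambda\ge\lambda_N$, and define

$$
\theta'_{\mathcal S}=\widehat\theta_{\mathcal S}+M^\top\widehat\theta_{\overline{\mathcal S}},\qquad\theta'_{\overline{\mathcal S}}=\mathbf 0.
$$

Then $X\theta'=PX\widehat\theta$, so $X\theta'-y=P(X\widehat\theta-y)-(I-P)\epsilon$. Multiplying by $X^\top/n$ gives

$$
\nabla_{\mathcal S}\mathcal L(\theta')=\nabla_{\mathcal S}\mathcal L(\widehat\theta),\qquad
\nabla_{\overline{\mathcal S}}\mathcal L(\theta')=M\nabla_{\mathcal S}\mathcal L(\widehat\theta)-\xi.
$$

These have $\ell_\infty$ norms at most $\lambda$ and $(1-\zeta)\lambda+\zeta\lambda=\lambda$, so $\theta'$ is feasible. By optimality and $\|M\|_\infty\le1-\zeta$,

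$$
\|\widehat\theta\|_1\le\|\theta'\|_1\le\|\widehat\theta_{\mathcal S}\|_1+(1-\zeta)\|\widehat\theta_{\overline{\mathcal S}}\|_1.
$$

Hence $\widehat\theta_{\overline{\mathcal S}}=\mathbf 0$. $\square$

**Part (iii):** Each entry of $w$ and of $\xi$ is a centered Gaussian with variance at most $\sigma^2\rho_+(1)/n$. Its absolute value therefore exceeds $t=2\sigma\sqrt{\rho_+(1)\log d/n}$ with probability at most $2/d^2$. There are at most $2d$ entries, and the choice of $C$ gives $t\le\min\{\lambda_N/4,\ \zeta\lambda_N\}$. A union bound finishes the proof. $\square$
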